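# Logarithmic Excitation Is Necessary and Sufficient for Finite Order Depth Observers under Generic Driftless Kinematics and Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the amount of excitation needed by a finite-dimensional observer is determined for a generic class of perspective systems. The data are exact, the output is sampled, the known input varies in continuous time, and the state stays in a compact set. For every smooth system, an observer is constructed that converges exponentially whenever the $k$th exciting window is complete by time $T\rho^k$, where $T$, $\rho$ and the excitation level are known. Thus about $\log t$ windows by time $t$ suffice, whereas persistence of excitation (PE) requires a number proportional to $t$. This rate is shown to be necessary for driftless kinematics that satisfy a generic Lie bracket condition and are seen by a perspective sensor that may be blind between windows. On any sparser schedule, every finite-dimensional observer that depends continuously on the input between frames has, for some motion, an ultimate error of at least a constant fixed by the system. For such systems, with $d$ unknown depths and a schedule of growth rate $\rho$, the least number of observer states needed after start-up is $\Theta(\rho^d)$. A rigid scene is an exception, but one added shear term makes the lower bound apply.

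## I. Introduction

Recovering the depth of a feature from a moving camera is a state estimation problem for a perspective dynamical system. Depth affects the image only when the motion produces parallax, so every depth observer comes with a condition on the motion. The observers in [2], [3] require parallax at every instant. In [4], this is relaxed to PE, under which every time window of a fixed length must be informative.

Concurrent learning (CL) [5] removes the PE requirement for constant parameters by reusing a finite stack of recorded data. Rotithor, Trombetta, Kamalapurkar and Dani [1] carried this idea over to a time-varying state, the inverse depth, and obtained ultimately bounded errors without PE. For a rigid scene, exact convergence from a single exciting interval was later achieved in [6]. That design relies on dynamics that are affine in the state, as do the parameter estimation-based observers of [7], whose solvability for more general systems is studied in [8]. General nonlinear systems can also be treated by moving horizon estimation [9], which stores a segment of the input, or by Luenberger-type observers [10], whose transformation depends on the past input. In continuous time, these objects are in general infinite-dimensional.

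The program of [1] therefore leads to a general question: how far can PE be relaxed by an observer that stores finitely many numbers? The following answer is proved for exact data and trajectories in a compact set.

1. For every smooth system, exciting windows that arrive by known geometrically growing deadlines suffice (Theorems 1 and 2).
2. For driftless kinematics satisfying a generic bracket condition, and a perspective sensor that may be blind, no sparser schedule suffices, even for a small ultimate bound (Theorem 3). The observer may update its memory arbitrarily at frames, but must depend continuously on the input between them.
3. For the same systems, the least observer order is determined up to a factor that depends only on the dimensions (Corollary 1).

The lower bound does not apply to the rigid scene of [1], [6]. It does apply once a parabolic shear is added to that model (Proposition 1).

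The logarithm has a simple origin. With finite memory, one exciting window can multiply the number of correct digits of the estimate by a constant, but by no more. Between windows, digits can be lost at a constant rate.

The observers combine Taylor-model set-membership estimation [11] with the restarts of Newton-type observers [12]. The principle that limited information limits the order of convergence comes from root finding [13]. The lower bound uses steering of point ensembles, as in [14], and a topological argument in the spirit of nonlinear widths [15]. Its Lemma 3 is a variant of the Lebesgue covering theorem, and for $d=1$ it follows from [16, Theorem B]. To the author's knowledge, the logarithmic threshold and the order bounds are new.

## II. Perspective Motion Model

Time is measured in frame periods. Consider the system

$$\dot x=f(x,u),\qquad y_\tau=h(x(\tau),w_\tau),\quad \tau=0,1,2,\dots \tag{1}$$

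where $x\in\mathbb R^n$, the known input $u$ is measurable with values in a compact set $\mathcal U\subset\mathbb R^\ell$, and $w_\tau$ is a known sensor setting. Fix a compact set $\mathcal Y$ and its closed $\eta$-neighborhood $\mathcal Y_\eta$, with $\eta>0$. A *motion* is an initial state, an input and a sequence of settings for which $x(t)\in\mathcal Y$ for all $t\ge0$.

**Assumption 1:** The functions $f$ and $h$ are smooth in $x$, and their $x$-derivatives of each positive order are bounded uniformly in $x,u,w$. The function $f$ and its $x$-derivatives are continuous in $(x,u)$.

For a model that is smooth near $\mathcal Y_\eta$, the global bounds are obtained by a cutoff.

**Definition 1.** A window of consecutive frames $\tau_1,\dots,\tau_2$ is *$\mu$-exciting* for a motion if

$$\sum_{\tau=\tau_1}^{\tau_2}|h(x'(\tau),w_\tau)-y_\tau|^2\ge\mu^2|x'(\tau_1)-x(\tau_1)|^2 \tag{2}$$

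for every solution $x'$ that has the same input and stays in $\mathcal Y_\eta$ on $[\tau_1,\tau_2]$.

**Definition 2.** A *schedule* is a sequence of integers with $t_0=0$ and $t_{k+1}\ge t_k+2$. A motion *follows* it at level $\mu>0$ if each interval $[t_k,t_{k+1})$ contains a $\mu$-exciting window. Its *growth rate* is $\rho_*=\limsup_k t_k^{1/k}$.

PE corresponds to $t_k=kT_0$. If $\nu(t)=\max\{k:t_k\le t\}$ counts the windows guaranteed by time $t$, then

$$\rho_*<\infty\iff\liminf_{t\to\infty}\frac{\nu(t)}{\log t}>0. \tag{3}$$

This property is called *logarithmic excitation*.

**Definition 3.** A *finite order observer* has a state $z\in\mathbb R^{N_\tau}$ on $[\tau,\tau+1)$, where the $N_\tau\ge1$ are bounded, and is given by

$$\dot z=F_\tau(t,z,u),\qquad z(\tau)=G_\tau(z(\tau^-),w_\tau,y_\tau),\qquad \hat x=\Gamma(t,z) \tag{4}$$

with $z(0^-)$ fixed. The maps $G_\tau$ and $\Gamma$ are arbitrary. Solutions between frames exist and are unique. For fixed $z(\tau)$, the value $z((\tau+1)^-)$ is continuous in $u$ for the supremum norm. The *order* is $\limsup_\tau N_\tau$, so states used only during start-up are not counted.

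Any rule for updating a bounded history stack at frame times is allowed by (4).

**Assumption 2:** The state is $x=(s,\chi)$ with $\chi\in\mathbb R^d$, $d\ge1$. Each frame is either *blind*, with $h=0$, or *visible*, with

$$y_\tau=s(\tau)+\Omega_\tau^T\chi(\tau), \tag{5}$$

where the bounded matrix $\Omega_\tau$ is determined by $w_\tau$.

**Remark 1.** Let a feature have coordinates $m=(X,Y,Z)$ in a reference frame, and put $s=(X/Z,Y/Z)$ and $\chi=1/Z$. A camera displaced by $\alpha\in\mathbb R^2$ parallel to its image plane measures $s-\alpha\chi$. This is (5) with $n=3$ and $d=1$. A blind frame models an occlusion.

**Problem Definition:** Given a schedule, decide whether some finite order observer converges on every motion that follows it, and find the least possible order.

## III. Full Order Observer

Only Assumption 1 is used in this section, and every frame is regarded as visible. The observer knows $\mu$ and constants $T\ge1$, $\rho>1$ such that $t_k\le T\rho^k$. It does not know the schedule or the positions of the windows.

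Fix an integer $q>\rho-1$ and a desired rate $\lambda>0$. Let $\kappa$ be the constant of Lemma 1 in the Appendix, enlarged so that $e^\kappa\ge\max\{2,4/\mu,2/\eta\}$. Select

$$\beta\ge\max\Big\{\frac{5\kappa}{q+1-\rho},\ 2\kappa,\ \kappa+\lambda\Big\}, \tag{6}$$

and define $M=\lceil T\rho\rceil$ and

$$H_j=T\rho^{M+j+2},\qquad E_j=e^{\kappa H_j},\qquad R_j=e^{-\beta H_j},\qquad \epsilon_j=E_jR_j^{q+1}.$$

*Start-up.* Copies of (1) are run from a finite $\delta$-net of $\mathcal Y$ until the first visible frame $\sigma_0\ge M$. Each copy sums its squared output errors and integrates its distance to $\mathcal Y_\eta$. Among the copies that have not left $\mathcal Y_\eta$, one with the least sum is selected. Its current state is denoted by $\bar x_0$, and the copies are discarded.

*Stages.* Stage $j$ begins at a frame $\sigma_j$ with an estimate $\bar x_j$. It propagates a polynomial $P(t,\xi)$ of degree at most $q$ by

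$$\partial_tP=[f(P,u)]_q,\qquad P(\sigma_j,\xi)=\bar x_j+V\xi,\qquad \hat x(t)=P(t,0), \tag{7}$$

where $V=I$ and $[\cdot]_q$ is the Taylor polynomial of degree $q$ at $\xi=0$. This is an ordinary differential equation for the coefficients of $P$. The role of the history stack is played by the polynomial

$$J(\xi)=\sum_{\sigma_j<\tau\le t}|y_\tau-Y_\tau(\xi)|^2,\qquad Y_\tau=[h(P(\tau,\cdot),w_\tau)]_q, \tag{8}$$

of degree at most $2q$.

> **Algorithm 1: Memory update at a visible frame $\tau>\sigma_j$**
>
> 1. Add $|y_\tau-Y_\tau(\xi)|^2$ to $J$.
> 2. Form $\mathcal S=\{\xi:|\xi|\le R_j,\ J(\xi)\le\epsilon_j^2\}$.
> 3. If $\mathcal S\neq\emptyset$ and $\operatorname{diam}\mathcal S\le E_j^2\epsilon_j$, choose $\hat\xi\in\mathcal S$. Set $\sigma_{j+1}=\tau$ and $\bar x_{j+1}=P(\tau,\hat\xi)$, and begin stage $j+1$ with $J=0$.

## IV. Reduced Order Observer

Under Assumption 2, a visible frame confines the state to a known affine subspace of dimension $d$. At the beginning of stage $j$, the reduced order observer replaces $\bar x_j$ by its orthogonal projection onto this subspace. In (7), it takes $V\in\mathbb R^{n\times d}$ to be an orthonormal basis of the direction of the subspace. The polynomials $P$ and $J$ then have $d$ variables instead of $n$. Blind frames are skipped, and the rest of the design is unchanged.

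## V. Stability Analysis for the Observers

Let $B(q,d)=\binom{q+d}{d}$, the number of monomials of degree at most $q$ in $d$ variables.

**Theorem 1.** *Let Assumption 1 hold, let $q>\rho-1$, and let $\beta$ satisfy (6). For sufficiently small $\delta$, the full order observer satisfies*

$$|\hat x(t)-x(t)|\le e^{-\lambda t},\qquad t\ge H_0, \tag{9}$$

*on every motion that follows, at level $\mu$, a schedule with $t_k\le T\rho^k$. Its order is at most $(n+2^n)B(q,n)+1$.*

*Proof:* See Appendix A.

**Theorem 2.** *If Assumption 2 holds in addition, the reduced order observer satisfies (9) on the same motions. Its order is at most $(n+2^d)B(q,d)+1$.*

*Proof:* See Appendix A.

## VI. Necessity of Logarithmic Excitation

**Assumption 3:** The kinematics are driftless, $f(x,u)=\sum_{i=1}^{\ell}u_if_i(x)$, and $\mathcal U$ is a neighborhood of zero. The sensor has a blind setting and two visible settings $\Omega_{(1)},\Omega_{(2)}$ whose difference has rank $d$.

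Write $C_i=[\,I\ \ \Omega_{(i)}^T\,]$, and let $V_i\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker C_i$. The matrix obtained by stacking $C_1$ and $C_2$ is injective, and its least singular value is denoted by $2\mu_0$. Let $\mathcal L$ be the Lie algebra generated by the $f_i$. Let $\mathcal P_K$ be the space of $\mathbb R^n$-valued polynomials of degree at most $K$ in $\xi\in\mathbb R^d$.

**Definition 4.** The system is *flexible* if there is an interior point $p_0$ of $\mathcal Y$ such that, for $i=1,2$ and every $K$, the map $g\mapsto[g(p_0+V_i\xi)]_K$ sends $\mathcal L$ onto $\mathcal P_K$.

For a camera, this means that the inputs can bend a viewing ray to every order.

**Theorem 3.** *Let Assumptions 1–3 hold and let the system be flexible. There is $\iota_0>0$, depending only on the system, with the following property. Let $q\ge1$ be an integer and let a schedule have growth rate $\rho_*>q$. For every finite order observer of order less than $B(q,d)$, there is a motion with smooth input that follows the schedule at level $\mu_0$ and satisfies*

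$$\limsup_{t\to\infty}|\hat x(t)-x(t)|\ge\iota_0 .$$

*Proof:* See Appendix B.

The observer in Theorem 3 may be designed with full knowledge of the schedule. The constant $\iota_0$ does not decrease with the order.

**Corollary 1.** *Let Assumptions 1–3 hold, let the system be flexible, and let $0<\mu\le\mu_0$. For the motions that follow a given schedule at level $\mu$, the following are equivalent.*

1. *Some finite order observer converges exponentially on all of them.*
2. *Some finite order observer has $\limsup_t|\hat x-x|<\iota_0$ on all of them.*
3. *The schedule provides logarithmic excitation (3).*

*If $1<\rho_*<\infty$, the least order $N_*$ of a convergent observer satisfies*

$$B(\lceil\rho_*\rceil-1,d)\le N_*\le(n+2^d)\,B(\lfloor\rho_*\rfloor,d)+1. \tag{10}$$

*Proof:* Statement 1 implies statement 2. If $\rho_*=\infty$, Theorem 3 applies for every $q$, so statement 2 fails. If $\rho_*<\infty$, take $q=\lfloor\rho_*\rfloor$ and $\rho\in(\rho_*,q+1)$. Then $t_k\le T\rho^k$ for some $T$, and Theorem 2 gives statement 1 and the upper bound. The lower bound is Theorem 3 with $q=\lceil\rho_*\rceil-1$. ∎

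**Remark 2.** Exact data are unavoidable for these systems when the gaps $t_{k+1}-t_k$ are unbounded. Lemma 2 with $K=1$ can keep two trajectories arbitrarily close at all visible frames, while separating them by $4\iota_0$ and bringing them back during each long blind gap. With any positive noise bound, both can produce the same measurements. No estimator then has a small ultimate error, whatever its memory.

**Remark 3.** Theorem 3 uses inputs that vary between frames. An input that is held constant between frames can be stored exactly over a window of known length.

## VII. Examples

**Proposition 1.** *Under Assumptions 1–3, suppose that $\mathcal Y$ has nonempty connected interior. The system is flexible in each of the following cases.*

*(a) For $\ell\ge2$, the tuple $(f_1,\dots,f_\ell)$ belongs to a certain residual set in the $C^\infty$ topology on a closed ball containing $\mathcal Y_\eta$.*

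*(b) In the setting of Remark 1, the feature undergoes a rigid motion and a parabolic shear,*

$$\dot m=-\omega\times m-v+u_0\,(Z^2,0,0)^T, \tag{11}$$

*with inputs $\omega,v,u_0$.*

*(c) In the setting of Remark 1, $\dot m=Am+v+u_0g(m)$ with inputs $A,v,u_0$. Here $g$ is any smooth field that, on the interior of the working region, is not of the projective form $A_0m+v_0+(\phi^Tm)m$.*

*Proof:* See Appendix C.

For (11), the bound (10) reads $\lceil\rho_*\rceil\le N_*\le5\lfloor\rho_*\rfloor+6$. If $t_k=2^k$ for $k\ge1$, sixteen states suffice after start-up. If $t_k=1000^k$, between 1000 and 5006 states are needed. If $t_k=(k+1)!$, no finite order observer converges, although each of the infinitely many windows determines the state.

## VIII. Conclusion

With exact data, PE can be relaxed to logarithmic excitation for every smooth system on a compact set. For flexible driftless systems with an intermittent perspective sensor, observers of the form (4) permit no further relaxation, and the order needed for growth rate $\rho$ is $\Theta(\rho^d)$. The constant in (10) and the sharp exponent for general sensors remain open. Observers with state-triggered jumps between frames are not covered by the lower bound.

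## Appendix

**Lemma 1.** *Under Assumption 1, for each $q$ there is $\kappa>0$ such that the following holds for all $H\ge1$, with $E=e^{\kappa H}$. The flow of (1) between any two times in $[0,H]$, forward or backward, is $E$-Lipschitz. Let $V$ have orthonormal columns, let $x_\xi$ be the solution with $x_\xi(\sigma)=\bar x+V\xi$, and let $P,Y_\tau$ be given by (7)–(8) from the same start. Then, for $0\le\sigma\le t\le H$,*

$$|x_\xi(t)-P(t,\xi)|\le E|\xi|^{q+1},\qquad \Big(\sum_{\sigma<\tau\le t}|h(x_\xi(\tau),w_\tau)-Y_\tau(\xi)|^2\Big)^{1/2}\le E|\xi|^{q+1}.$$

*Proof:* The Lipschitz bound is Grönwall's inequality. The $i$th derivative of $x_\xi$ in $\xi$ solves a linear equation with bounded coefficient matrix. Its forcing is a polynomial in the lower derivatives with bounded coefficients. By induction, this derivative is bounded by a constant times $e^{\kappa_iH}$, and the same holds for the derivatives of $h(x_\xi,w)$.

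The variational equations show that $P$ and $Y_\tau$ are the Taylor polynomials of $x_\xi$ and of its output. Taylor's theorem gives both estimates. Constants and the factor $\sqrt H$ are absorbed into $\kappa$ because $H\ge1$. ∎

For the next lemma, let $\Lambda_K=\{j\in\mathbb Z_{\ge0}^d:j_1+\dots+j_d\le K\}$. For $\Delta\in\mathcal P_K$, let $\|\Delta\|$ be the largest norm of a coefficient. Write $i'=3-i$, and fix $R>0$ such that the ball of radius $R$ about $p_0$ lies in $\mathcal Y$.

**Lemma 2.** *Under the hypotheses on the system in Theorem 3, for each $K\ge1$ there is $c_K\in(0,1)$ with the following property. Let $i\in\{1,2\}$, $|p-p_0|\le c_K$, $0\le\zeta_0<\dots<\zeta_K\le c_K$, and $\Delta\in\mathcal P_K$ with $\|\Delta\|\le c_K$. There is a smooth input $[0,1]\to\mathcal U$, vanishing near the endpoints and depending continuously on $\Delta$, whose time-one map $\Phi$ satisfies*

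$$\Phi(p+V_i\xi)=p+V_i\xi+\Delta(\xi) \tag{12}$$

*at every node $\xi=(\zeta_{j_1},\dots,\zeta_{j_d})$, $j\in\Lambda_K$. These trajectories stay within $R/2$ of $p_0$. Moreover, for all $x,x'$,*

$$|C_i(x-x')|^2+|C_{i'}(\Phi(x)-\Phi(x'))|^2\ge\mu_0^2|x-x'|^2. \tag{13}$$

*Proof:* Fix $i$, and call $[g(p_0+V_i\xi)]_K$ the jet of a field $g$. For a composition of flows $\psi=e^{\theta_1f_{k_1}}\circ\dots\circ e^{\theta_lf_{k_l}}$, the pullback $\psi^*f_{k_0}$ has flow $\psi^{-1}\circ e^{bf_{k_0}}\circ\psi$. Its derivative $\partial_{\theta_1}\cdots\partial_{\theta_l}$ at $\theta=0$ is $[f_{k_l},[\dots,[f_{k_1},f_{k_0}]]]$. By flexibility, there is $l_0$ such that the jets of these brackets with $0\le l\le l_0$ span $\mathcal P_K$.

Fix $\theta_0>0$. A linear functional that annihilates the jets of all pullbacks with $l\le l_0$ and $|\theta|_\infty\le\theta_0$ also annihilates the jets of the brackets, so it is zero. Hence there are such pullbacks $g_1,\dots,g_D$ whose jets form a basis of $\mathcal P_K$. Put

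$$\Phi_b=e^{b_1g_1}\circ\dots\circ e^{b_Dg_D},\qquad |b|_\infty\le\theta_0 .$$

Then $\Phi_0$ is the identity, and $\Phi_b$ is a composition of at most $D(2l_0+1)$ flows of the $f_k$, each for a time of modulus at most $\theta_0$.

Realize these flows on equal subintervals of $[0,1]$ by multiples of a fixed smooth bump. The resulting input is affine in $b$ and has size $O(\theta_0)$. Choose $\theta_0$ so small that:

- the input lies in $\mathcal U$;
- points within $R/4$ of $p_0$ stay within $R/2$ of it;
- $\Phi_b-\mathrm{id}$ has Lipschitz constant at most $\mu_0/\max\{|C_1|,|C_2|\}$.

The last property gives (13) by the triangle inequality.

Let $\varphi(\xi)=\Phi_b(p+V_i\xi)-(p+V_i\xi)$. Newton's formula

$$\Psi(b,p,\zeta)(\xi)=\sum_{j\in\Lambda_K}\varphi[j]\prod_{k=1}^d\prod_{l<j_k}(\xi_k-\zeta_l) \tag{14}$$

defines an element of $\mathcal P_K$ that agrees with $\varphi$ at the nodes. Here $\varphi[j]$ is the divided difference on $\zeta_0,\dots,\zeta_{j_k}$ in the $k$th variable, for each $k$.

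By the Hermite–Genocchi integral formula, $\Psi$ is smooth in $(b,p,\zeta)$, even where the $\zeta_l$ coincide, and $\Psi=[\varphi]_K$ at $\zeta=0$. Thus $\Psi(0,p_0,0)=0$, and the columns of $\partial_b\Psi(0,p_0,0)$ are the jets of $g_1,\dots,g_D$. The implicit function theorem solves $\Psi=\Delta$ for a smooth $b(\Delta,p,\zeta)$ near $(0,p_0,0)$. This gives (12) for small $c_K$. Decrease $c_K$ so that all starting points lie within $R/4$ of $p_0$. ∎

**Lemma 3.** *Let $Q\subset\mathbb R^d$ be a closed cube, let $N\ge1$, and let $\mathcal Z:Q^{N+1}\to\mathbb R^N$ be continuous. Then some fiber of $\mathcal Z$ projects onto one of the $N+1$ factors.*

*Proof:* Suppose not, and index the factors by $j=0,\dots,N$. For each $z$ and $j$, some point of $Q$ is missed by the $j$th projection of $\mathcal Z^{-1}(z)$. By compactness, the same point is missed for all values near $z$. The Lebesgue number lemma then gives $\delta>0$ such that, for every cube $\mathcal C\subset\mathbb R^N$ of side at most $\delta$ and every $j$, the $j$th projection of $\mathcal Z^{-1}(\mathcal C)$ misses some point $a(\mathcal C,j)\in Q$.

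Put $\theta=1/(2N+2)$. Let $\mathcal F_j$ be the family of disjoint closed cubes

$$\delta\Big(k+\tfrac{j}{N+1}(1,\dots,1)+[\theta,1-\theta]^N\Big),\qquad k\in\mathbb Z^N.$$

Each coordinate of a point excludes at most one value of $j$, so the $N+1$ families cover $\mathbb R^N$. By Tietze's theorem, there are continuous maps $\pi_j:\mathbb R^N\to Q$ equal to $a(\mathcal C,j)$ on each $\mathcal C\in\mathcal F_j$.

Brouwer's theorem gives $\mathbf a=(a_0,\dots,a_N)$ with $a_j=\pi_j(\mathcal Z(\mathbf a))$ for all $j$. For some $j$, the point $\mathcal Z(\mathbf a)$ lies in a cube $\mathcal C\in\mathcal F_j$. Then $a_j=a(\mathcal C,j)$, a contradiction. ∎

### A. Proof of Theorems 1 and 2

An exciting window contains a visible frame, since otherwise all nearby solutions would have the same outputs. As $t_M\ge M$, it follows that $\sigma_0<t_{M+1}\le H_0$. As $t_1\le M$, the start-up phase contains an exciting window.

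The copy started nearest to $x(0)$ stays within $E_0\delta$ of $x$. For small $\delta$ it remains in $\mathcal Y_\eta$, and its sum of squared output errors is $O(\delta^2)$, uniformly over motions. The selected copy has no larger sum. By (2) and Lemma 1, $|\bar x_0-x(\sigma_0)|=O(\delta)$. Choose $\delta$ so that this is at most $R_0$.

It is now shown by induction that

$$\sigma_j<t_{M+j+1},\qquad |\bar x_j-x(\sigma_j)|\le R_j. \tag{15}$$

Assume (15). The projection in Section IV does not increase the error. Hence, for either observer, $x=x_{\xi^*}$ for some $|\xi^*|\le R_j$. By Lemma 1, $\xi^*\in\mathcal S$ at every test of this stage up to time $H_j$. Every $x_\xi$ with $|\xi|\le R_j$ stays within $2E_jR_j\le2e^{-\kappa}\le\eta$ of $x$ up to time $H_j$.

The interval $[t_{M+j+1},t_{M+j+2})$ lies in $(\sigma_j,H_j]$ and contains an exciting window. Suppose that the stage reaches the last visible frame of this window, and let $\xi\in\mathcal S$ at that frame. By Lemma 1, the outputs of $x_\xi$ on the window differ from the data by at most $2\epsilon_j$ in Euclidean norm. Inequality (2) and the backward Lipschitz bound give $|\xi-\xi^*|\le2E_j\epsilon_j/\mu$. Therefore

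$$\operatorname{diam}\mathcal S\le4E_j\epsilon_j/\mu\le E_j^2\epsilon_j ,$$

and the test is passed. Thus $\sigma_{j+1}<t_{M+j+2}\le H_j$.

At whichever frame the stage ends, $|\hat\xi-\xi^*|\le E_j^2\epsilon_j$. Lemma 1 and (6) yield

$$|\bar x_{j+1}-x(\sigma_{j+1})|\le\epsilon_j+E_j^3\epsilon_j\le E_j^5R_j^{q+1}=e^{(5\kappa-\beta(q+1))H_j}\le e^{-\beta\rho H_j}=R_{j+1}.$$

This proves (15).

Each stage lasts at least one period, so the stages cover $[\sigma_0,\infty)$. During stage $j$ one has $t\le H_j$, and hence

$$|\hat x(t)-x(t)|\le E_jR_j\le e^{-\lambda H_j}\le e^{-\lambda t}.$$

After start-up, the memory consists of $j$, the $nB(q,d)$ coefficients of $P$, and the $B(2q,d)\le2^dB(q,d)$ coefficients of $J$. For the full order observer, $d$ is replaced by $n$. Between frames, only copies of (1), their variational equations and the start-up distance integrals are propagated. These depend continuously on $u$, so Definition 3 is satisfied. ∎

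### B. Proof of Theorem 3

Set $\iota_0=c_1/4$, with $c_1$ from Lemma 2. Fix an observer of order less than $B(q,d)$, and choose an integer $\bar q\ge\max\{q,\sup_\tau N_\tau\}$. Put $q_k=q$ if $N_{t_k}<B(q,d)$, and $q_k=\bar q$ otherwise. Then $N_{t_k}<B(q_k,d)$ for all $k$, and $q_k=q$ for large $k$. Let

$$K=2\bar q+1,\qquad c=c_K,\qquad \bar r=\min\{c/(2\sqrt d),\,c_1/2\}.$$

A *dilation* is an application of Lemma 2 with $p=p_0$ and $\Delta(\xi)=\theta V_i\xi$. It multiplies the offsets of the nodes by $1+\theta$.

*Step 1: An excursion.* For each $i$, a finite number $S\ge1$ of dilations, using Lemma 2 with degree one, moves $p_0$ and $p_0+\bar rV_ie_1$ to distance $c_1$ apart. The same $S$ serves for both $i$. Follow this input by its negated time reversal, which returns every point to its start because the system is driftless. The resulting input of length $2S$ is called an *excursion*.

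For $0<\vartheta<1/\bar q$, define two *clusters* $\vartheta\Lambda_{\bar q}$ and $e_1+\vartheta\Lambda_{\bar q}$, with centers $0$ and $e_1$. Let $\Xi\subset[0,2]^d$ be their union. Fix $\vartheta$ so small that, during an excursion, each point of $p_0+\bar rV_i\Xi$ stays within $\min\{c_1/4,R/2\}$ of the trajectory of its center. All these points then stay in $\mathcal Y$. At the midpoint of the excursion, any point of $\mathbb R^n$ is at distance at least $\iota_0$ from one entire cluster.

For $0<r\le\bar r$, the set $r\Xi$ is contained in the node set of Lemma 2 for the $K+1$ numbers

$$r\cdot\{0,\vartheta,\dots,\bar q\vartheta,\ 1,1+\vartheta,\dots,1+\bar q\vartheta\}\subset[0,c].$$

Hence the lemma steers all of its points exactly.

*Step 2: One round.* The following invariant is maintained. Just before frame $t_k$, there is a history for each $\xi\in\Xi$ such that:

- its state is $p_0+r_kV_i\xi$, where $0<r_k\le\bar r$ and $i$ alternates with $k$;
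- it has stayed in $\mathcal Y$ and has followed the schedule so far at level $\mu_0$;
- its observer state does not depend on $\xi$.

At $k=0$ this holds with $r_0=\bar r$ and $i=1$, by the choice of initial states.

At frame $t_k$, use setting $i$. Since $C_iV_i=0$, all histories give the same output and retain a common observer state.

Take the cluster marked in the previous round, or either cluster if none was marked. It contains a translate of $\vartheta\Lambda_{q_k}$, which has $B(q_k,d)>N:=N_{t_k}$ points. Select $N+1$ of them, $\xi^0,\dots,\xi^N$. By Newton's formula, there are scalar polynomials $L_j$ of degree at most $q_k$ with $L_j(\xi^l)=\delta_{jl}$. Put $r'=c'r_k^{q_k}$ and $Q=[0,2r']^d$, and define

$$\Delta_{\mathbf a}(\xi)=\sum_{j=0}^NL_j(\xi/r_k)\,V_{i'}a_j,\qquad \mathbf a\in Q^{N+1}.$$

Since $r_k\le1$, one has $\|\Delta_{\mathbf a}\|=O(r'r_k^{-q_k})=O(c')$, with a constant depending only on $\vartheta,\bar q,d$. Fix $c'\in(0,1)$, independently of $k$, so that $\|\Delta_{\mathbf a}\|\le c$.

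On $[t_k,t_k+1]$, apply the input that Lemma 2 provides for $\Delta_{\mathbf a}$. The observer state just before the next frame is a continuous function $\mathcal Z(\mathbf a)\in\mathbb R^N$, and this function is the same for all histories. By Lemma 3, some fiber of $\mathcal Z$ projects onto some factor $j$.

Keep only the history indexed by $\xi^j$. For each $\xi\in\Xi$, continue it with a parameter $\mathbf a$ from this fiber that satisfies $a_j=r'\xi$. The continuations have a common observer state, and by (12) their states are

$$p+r'V_{i'}\xi,\qquad\text{where } p=p_0+r_kV_i\xi^j .$$

Here $r'\le\bar r$ and $|p-p_0|\le2\sqrt d\,\bar r\le c$.

At frame $t_k+1$, use setting $i'$. The outputs again coincide. By (13), frames $t_k$ and $t_k+1$ form a $\mu_0$-exciting window for every continuation.

All remaining frames before $t_{k+1}$ are blind, and all continuations receive the same input. In the first period, $\Delta=p_0-p$ moves the states to $p_0+r'V_{i'}\Xi$. There remain $D_k=t_{k+1}-t_k-2$ periods. Call the round *long* if

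$$r'(1+c)^{D_k-2S}\ge\bar r. \tag{16}$$

In a long round, dilate to scale $\bar r$, perform an excursion, and apply $u=0$ for any time left. The estimate at the midpoint of the excursion is common to all histories. Mark a cluster that is at distance at least $\iota_0$ from it at that time. In any other round, dilate to scale $\min\{\bar r,r'(1+c)^{D_k}\}$. In both cases the invariant is restored, with $r_{k+1}$ equal to the final scale.

*Step 3: Infinitely many rounds are long.* Otherwise, for all large $k$, $q_k=q$ and (16) fails, so that

$$r_{k+1}\ge c'r_k^q(1+c)^{D_k-2S}.$$

With $A_k=\log(1/r_k)$ and $\gamma=\log(1+c)$, this reads

$$0<A_{k+1}\le qA_k+C-\gamma D_k$$

for a constant $C$. Dropping the last term gives $A_k=O(kq^k)$. Positivity then gives $D_k=O(kq^k)$. Thus $t_k=O(k^2q^k)$, which contradicts $\rho_*>q$.

The history kept in round $k$ is an initial segment of all later histories. The kept histories therefore define a single motion, which has a smooth input and follows the schedule. After each long round, the history kept in the next round belongs to the marked cluster. The error of this motion is thus at least $\iota_0$ at the midpoints of infinitely many excursions. ∎

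### C. Proof of Proposition 1

*(a)* Take an interior point $p_0$ as the origin. For fixed $K$, consider the condition that the degree-$K$ Taylor polynomials of elements of $\mathcal L$ span all polynomial fields of degree at most $K$. This condition is open, and its validity for all $K$ implies flexibility. By Baire's theorem, it remains to prove density.

Let $P_0,\dots,P_D$ be a basis of these polynomial fields, and let $\mathcal I$ denote integration in $x_1$ from $0$. Put $g_1=e_1$ and $g_2=\sum_j\mathcal I^{j(K+1)}P_j$. The bracket

$$\operatorname{ad}_{g_1}^{\,j(K+1)}g_2=\partial_1^{\,j(K+1)}g_2$$

has Taylor polynomial $P_j$ of degree $K$.

For arbitrary $f_1,f_2$, form the same brackets of the fields $(1-\theta)f_i+\theta g_i$. The determinant of their Taylor coefficients is a polynomial in $\theta$ that is nonzero at $\theta=1$. It is therefore nonzero for arbitrarily small $\theta$.

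*(b), (c)* The map $m\mapsto(s,\chi)$ sends lines to lines. Surjectivity onto Taylor polynomials along a curve is preserved by changes of coordinates and of parameter. It therefore suffices to work in Euclidean coordinates and treat every line through one point.

With this point as origin, let $\mathcal G_k$ be the space of degree-$k$ terms of the fields in $\mathcal L$ that are $O(|m|^k)$. Then $[\mathcal G_k,\mathcal G_l]\subset\mathcal G_{k+l-1}$. Call a homogeneous field *radial* if its value at every $m$ is parallel to $m$. The first step is to choose the origin so that

$$\mathcal G_0=\mathbb R^3,\qquad \mathcal G_1\supset\mathfrak{sl}(3),\qquad \mathcal G_2\text{ contains a nonradial field}. \tag{17}$$

In case (b), any interior point serves. Brackets of the shear with translations show that $m_3e_1$ and $m_3^2e_1$ belong to $\mathcal L$. The rotations and $m_3e_1$ generate $\mathfrak{sl}(3)$, because the symmetric traceless matrices form an irreducible $\mathfrak{so}(3)$-module.

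In case (c), all affine fields belong to $\mathcal L$, so any point where the quadratic term of $g$ is nonradial serves. If there were no such point, then $\partial_j\partial_kg^i=\delta_{ij}\phi_k+\delta_{ik}\phi_j$ for some smooth $\phi$. Equality of mixed third derivatives gives $\partial_j\phi_j=0$, and $2\partial_j\phi_i=\partial_i\phi_j$ for all $i\ne j$. Hence $\phi$ would be constant and $g$ projective, contrary to the hypothesis.

By (17), each $\mathcal G_k$ is invariant under $SL(3)$. Since scalar matrices act on it by scalars, it is invariant under $GL(3)$.

Suppose that $\mathcal G_k$ contains a nonradial field. After a linear change of coordinates, its value at $e_1$ is $e_2$, so it contains the monomial $m_1^ke_2$. No other monomial field has the same weight under the diagonal matrices. Therefore $m_1^ke_2\in\mathcal G_k$.

This applies to $k=2$, and by symmetry $m_2^2e_1\in\mathcal G_2$. The field

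$$[m_2^2e_1,\,m_1^ke_2]=km_1^{k-1}m_2^2e_2-2m_1^km_2e_1$$

is nonradial, as evaluation at $(1,1,0)$ shows. By induction and (17), $m_1^ke_2\in\mathcal G_k$ for all $k\ge1$. The same holds for $m_1^ke_3$ and for $[m_2e_1,m_1^ke_2]$, and the latter equals $-m_1^ke_1$ on the first axis.

Along this axis, every $\xi^ke_j$ is thus the leading term of an element of $\mathcal L$. Successive elimination gives every Taylor polynomial. By linear invariance of the $\mathcal G_k$, the same holds on every line through the origin. ∎
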